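\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The exact worst-case error of harmonizable mixture kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harmonizable mixture kernels (HMK) are known to be pointwise dense in the harmonizable covariances. We determine how well they approximate with a budget of $Q$ frequencies. For targets of unit spectral mass, the worst-case mean squared error lies between $1/(2Q+3)$ and $1/(2Q)$ in every dimension, and we find its exact value for all sufficiently large $Q$. No smoothness, spectral density or bounded domain is assumed. The lower bound allows arbitrary centers, scalings and amplitudes. For covariances dominated by a stationary kernel, we also obtain the optimal order $Q^{-1/r}$ in $L^r$ for $2\le r\le\infty$, show that additional centers do not improve the order of the mean squared error, and find the optimal exponent under a spectral moment condition.
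\end{abstract}

\section{INTRODUCTION}

A Gaussian process model can only learn covariance structure that its kernel family is able to represent. Spectral mixtures \citep{wilson2013} give a flexible stationary family, and \citet{samo2015} proposed a non-stationary extension. \citet{shen2019} introduced the \emph{harmonizable mixture kernel}, which is non-stationary and positive semidefinite (PSD) by construction. Their main theorem (Theorem 3 there) states that HMKs are dense in the harmonizable covariances under pointwise convergence.

Density does not say how large a model has to be. For stationary kernels, random Fourier features give quantitative answers \citep{rahimi2007,sriperumbudur2015}. A non-stationary spectral measure is complex-valued, and sampling from it directly destroys positivity. \citet{jawaid2026} retain positivity by discretizing the spectrum on a grid. They prove an error bound for one-dimensional inputs and continuous spectral densities, and identify the exponential growth of the grid with the dimension as the main obstacle. Table~\ref{tab} summarizes these results. We are not aware of an earlier lower bound for HMKs.

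\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Targets & Dimension & Guarantee & Optimality\\
\midrule
\citet{rahimi2007} & stationary & any & MSE $\le 1/Q$ & --\\
\citet{shen2019} & harmonizable & any & pointwise density & --\\
\citet{jawaid2026} & continuous density & one & grid error bound & --\\
Theorem~\ref{main} & harmonizable & any & MSE $\le 1/(2Q)$ & sharp constant\\
\bottomrule
\end{tabular}
\caption{PSD spectral approximations with $Q$ frequencies. MSE is the mean squared error for a target of unit spectral mass.}
\label{tab}
\end{table}

This paper replaces the density theorem by sharp bounds. Its contributions are:
\begin{itemize}
\item We determine the worst-case mean squared error of HMKs, exactly for large $Q$ and up to $3/(4Q^2)$ for every $Q$ (Theorem~\ref{main}).
\item We construct HMKs that converge locally uniformly and attain the optimal order in all $L^r$ norms, $r\ge2$, at once (Theorem~\ref{lr}). This contains the density theorem.
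\item We determine the order of the error for every way of dividing the frequencies among centers (Theorem~\ref{centers}), and the optimal exponent for smooth targets (Theorem~\ref{smooth}).
\end{itemize}

\section{HARMONIZABLE KERNELS AND THEIR MIXTURES}

This section fixes the targets, the approximating family and the error. Kernels are complex-valued functions on $\R^D\times\R^D$. We write $e_\omega(x)=e^{2i\pi\omega^\top x}$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The relation $k\preceq k'$ means that $k'-k$ is PSD.

\subsection{Stationary majorants}

\begin{definition}
A PSD kernel $k$ is \emph{harmonizable} if $k(x,x')=\int e_\omega(x)\overline{e_\xi(x')}\,\mu(d\omega,d\xi)$ for a complex measure $\mu$. Its \emph{spectral mass} is the total variation of $\mu$.
\end{definition}

For a finite positive measure $\nu$, let $k_\nu(x,x')=\int e_\omega(x-x')\,\nu(d\omega)$.

\begin{definition}
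The class $\cH_V$ consists of the kernels with $0\preceq k\preceq k_\nu$ for some $\nu$ of mass at most $V$.
\end{definition}

These kernels are bounded by $V$. They are continuous, since the Cauchy--Schwarz inequality gives
\begin{equation}\label{equi}
|k(x,y)-k(x',y)|^2\le V\int|e_\omega(x)-e_\omega(x')|^2\,\nu(d\omega).
\end{equation}
The case $s=0$ of the next lemma goes back to \citet{abreu1970}.

\begin{lemma}\label{dom}
Let $k$ be harmonizable, $s\ge0$, and $\int\langle\omega\rangle^s\langle\xi\rangle^s\,d|\mu|=V<\infty$. Then $k\preceq k_\nu$ for some $\nu$ with $\int\langle\omega\rangle^{2s}d\nu=V$. In particular, $\cH_V$ contains every harmonizable kernel of spectral mass at most $V$.
\end{lemma}
\begin{proof}
With $g(\omega)=\sum_l a_le_\omega(x_l)$,
\[
\sum_{l,l'}a_l\overline{a_{l'}}k(x_l,x_{l'})=\int g(\omega)\overline{g(\xi)}\,d\mu
\le\frac12\int\Big(|g(\omega)|^2\frac{\langle\xi\rangle^s}{\langle\omega\rangle^s}+|g(\xi)|^2\frac{\langle\omega\rangle^s}{\langle\xi\rangle^s}\Big)d|\mu|.
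\]
The right side is $\int|g|^2d\nu$, where $\nu$ is the average of the two weighted marginals of $|\mu|$.
\end{proof}

The union of the classes $\cH_V$ is the larger family of \emph{weakly} harmonizable covariances \citep{miamee1978}. We do not need this characterization.

\subsection{Kernel form}

A \emph{window} is a nonzero, bounded, continuous PSD kernel $\kappa$. Every nonzero locally stationary kernel allowed in the theorem of \citet{shen2019} is a window.

\begin{definition}
An HMK with window $\kappa$ and \emph{architecture} $(Q_1,\dots,Q_P)$ is a kernel $k_h=\sum_{p=1}^Pk_p$ with
\begin{equation}\label{hmk}
k_p(x,x')=\kappa\big((x-x_p)\circ\gamma_p,(x'-x_p)\circ\gamma_p\big)\sum_{q,q'=1}^{Q_p}(B_p)_{qq'}\,e_{\omega_{pq}}(x)\overline{e_{\omega_{pq'}}(x')}.
\end{equation}
Here $x_p,\omega_{pq}\in\R^D$, $\gamma_p\in(0,\infty)^D$, $B_p\succeq0$, and $\circ$ is the entrywise product. It has $P$ \emph{centers} and \emph{size} $\sum_pQ_p$.
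\end{definition}

Shen et al.\ also shift the exponentials by $x_p$, which only conjugates $B_p$ by a diagonal unitary matrix. All our upper bounds remain true if $B_p$ is required to be positive definite.

Let $\mathbf e=(1,0,\dots,0)$. We call $\kappa$ \emph{unimodal} if, for all $x,x'$, the function $t\mapsto\kappa(x+t\mathbf e,x')$ is nonnegative and its superlevel sets are intervals. The HMK proper uses the Gaussian window
\[
k_{\mathrm{LSG}}(x,x')=\exp\big(-2\pi^2\tilde x^\top\Sigma_1\tilde x-2\pi^2\tau^\top\Sigma_2\tau\big),\qquad \tilde x=\tfrac{x+x'}2,\quad\tau=x-x',
\]
with $0\preceq\Sigma_1\preceq4\Sigma_2$. It is log-concave, hence unimodal.

\subsection{Measuring the error}

For a probability measure $\rho$ on $\R^D$, let $\|\cdot\|_{r,\rho}$ be the norm of $L^r(\rho\otimes\rho)$. Then $\|k-k_h\|_{2,\rho}^2$ is the mean squared error, the criterion in the kernel recovery experiments of Shen et al. For a fixed window and dimension, the worst-case error is
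\[
\cE_r(Q)=\sup_\rho\ \sup_{k\in\cH_1}\ \inf\big\{\|k-k_h\|_{r,\rho}:\ k_h\text{ is an HMK of size at most }Q\big\}.
\]

\section{EXPRESSIVENESS OF HMK AT A FIXED SIZE}

This section states the results and relates them to earlier work. Complete proofs are in the supplementary materials.

\subsection{Mean squared error}

Define
\begin{equation}\label{phi}
\varphi_Q=\max_{0\le\alpha\le1}\ \alpha^2\bigg[1-\Big(\frac{Q\alpha}{1+(Q-1)\alpha}\Big)^2\bigg].
\end{equation}
Taking $\alpha=(Q+1)/(2Q+1)$ shows that
\begin{equation}\label{philow}
\varphi_Q\ge\frac1{2Q+3}\Big(\frac{2Q^2+5Q+3}{2Q^2+5Q+2}\Big)^2>\frac1{2Q+3}.
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $Q_0$ such that the following holds for all $D,Q\ge1$.
\begin{enumerate}
\item[(a)] For every window, every $k\in\cH_V$ and every probability measure $\rho$, the infimum of $\|k-k_h\|_{2,\rho}^2$ over HMKs with one center and size $Q$ is at most $V^2/(2Q)$. If $Q\ge Q_0$, it is at most $V^2\varphi_Q$.
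\item[(b)] For every unimodal window, $\cE_2(Q)^2\ge\varphi_Q$. This remains true if the suprema are restricted to finitely supported $\rho$ and stationary $k$ with $k(x,x)=1$.
\end{enumerate}
Consequently, for every unimodal window, and in particular for $k_{\mathrm{LSG}}$,
\[
\frac1{2Q+3}<\cE_2(Q)^2\le\frac1{2Q}\quad(Q\ge1),\qquad\qquad \cE_2(Q)^2=\varphi_Q\quad(Q\ge Q_0).
\]
\end{theorem}

\begin{proof}[Proof sketch]
We draw the frequencies by volume sampling from a stationary majorant and compress the target to their span. The error is bounded by a function of the eigenvalues of the majorant, which we maximize. For (b), we show that on a long periodic design a unimodal window cannot supply a missing frequency. This reduces the problem to matrices on a cyclic group. Section 1 of the supplement gives the full proof.
\end{proof}

By Lemma~\ref{dom} and part (b), the same conclusions hold if $\cH_1$ is replaced by the harmonizable kernels of spectral mass at most one. In the worst case, then, non-stationary targets need essentially no more frequencies than stationary ones. The least size with $\cE_2(Q)^2\le\varepsilon$ lies between $1/(2\varepsilon)-3/2$ and $\lceil1/(2\varepsilon)\rceil$.

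\subsection{Stronger norms}

\begin{theorem}\label{lr}
For every window, every $k\in\cH_V$ and every probability measure $\rho$, there are HMKs $k_Q$ with one center and size $Q$ such that $k_Q\to k$ uniformly on compact sets and
\[
\|k-k_Q\|_{r,\rho}\le8V\,Q^{-1/r}\qquad(Q\ge1,\ 2\le r\le\infty).
\]
For every unimodal window, $\cE_r(Q)\ge c\,Q^{-1/r}$ in the same range, with an absolute constant $c>0$.
\end{theorem}
\begin{proof}
The proof is in Section 2 of the supplement.
\end{proof}

The case $r=\infty$ shows that no uniform rate holds over the whole class.

\subsection{The number of centers}

\begin{theorem}\label{centers}
There is an absolute constant $c>0$ such that, for every unimodal window and every architecture $(Q_1,\dots,Q_P)$,
\[
\frac{c}{\max_pQ_p}\le\sup_\rho\sup_{k\in\cH_1}\inf_{k_h}\|k-k_h\|_{2,\rho}^2\le\frac1{2\max_pQ_p},
\]
where $k_h$ ranges over the HMKs with that architecture.
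\end{theorem}
\begin{proof}
The proof is in Section 3 of the supplement.
\end{proof}

With a budget of $N=\sum_pQ_p^2$ amplitudes, the best worst-case mean squared error is therefore of order $N^{-1/2}$, and one center attains it.

\subsection{Smooth covariances}

\begin{theorem}\label{smooth}
Let $s>0$. Define $\cE^{(s)}(Q)$ as $\cE_2(Q)$, but with $\rho$ supported in $[0,1]^D$ and with targets $0\preceq k\preceq k_\nu$ such that $\int\langle\omega\rangle^{2s}d\nu\le1$. Then
\[
c_{s,D}\,(Q\log2Q)^{-1-2s/D}\le\cE^{(s)}(Q)^2\le C_{s,D}\,Q^{-1-2s/D}
\]
for positive constants $c_{s,D},C_{s,D}$. The upper bound holds for every window, and the lower bound for $k_{\mathrm{LSG}}$.
\end{theorem}
\begin{proof}
The proof is in Section 4 of the supplement.
\end{proof}

\subsection{Connection to previous work}

Squared errors of order $1/Q$ are familiar from Maurey's sampling argument \citep{pisier1981,barron1993}. For a stationary kernel of unit variance, random Fourier features have expected mean squared error $(1-\|k\|_{2,\rho}^2)/Q$, and \citet{bach2017} showed how adapted sampling exploits eigenvalue decay. Theorem~\ref{main} covers non-stationary targets with PSD approximants and gives the minimax value itself. Its lower bound does not follow from low-rank approximation theory, because an HMK can have infinite rank.

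Several tools are borrowed. Volume sampling is due to \citet{deshpande2006}. The mean projection formula \eqref{meanproj}, and the monotonicity of $c_i(1-\theta_i)$ used after it, appear in the continuous setting in \citet{belhadji2020}. The tail estimate behind \eqref{tail} is from \citet{guruswami2012}. Two-sided compression is the modified Nystr\"om approximation of \citet{wang2013}. Lemma~\ref{barrier} is a one-sided form of the barrier argument of \citet{batson2012}; see \citet{chkifa2026} for dimension-independent versions. The use of sign counting for approximation lower bounds, as in Theorem~\ref{smooth}, follows \citet{warren1968} and \citet{maiorov1999}. The steps we believe to be new are the extremal analysis in Lemmas~\ref{spectral} and~\ref{extremal} and the reduction in Lemmas~\ref{cancel} and~\ref{transfer}.

\section{CONCLUSION}

We have turned the density theorem for harmonizable mixture kernels into a sharp quantitative statement. About $V^2/(2\varepsilon)$ frequencies suffice for mean squared error $\varepsilon$, in any dimension and for any input distribution, and in the worst case this many are needed.

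Some questions remain. We have not computed $Q_0$, and Theorem~\ref{smooth} has a logarithmic gap. The lower bounds are not claimed for windows that fail to be unimodal. The hard targets in Theorems~\ref{lr}--\ref{smooth} are trigonometric polynomials, hence harmonizable, but they are normalized by a stationary majorant. Only Theorem~\ref{main} is shown to be sharp under normalization by spectral mass as well.

\newpage
\section*{Supplementary materials}

In the upper bounds we rescale to $V=1$. Adding mass at the origin if necessary, we take $k\preceq k_\nu$ with $\nu$ a probability measure. Let $K$ and $C$ be the integral operators of $k$ and $k_\nu$ on $L^2(\rho)$. Then
\[
0\preceq K\preceq C=\int e_\omega e_\omega^*\,\nu(d\omega),\qquad\tr C=1.
\]
The norm $\|\cdot\|_{2,\rho}$ of a kernel equals the Hilbert--Schmidt norm $\|\cdot\|_\HS$ of its operator.

\section*{1\quad Proof of theorem 1}

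\subsection*{1.1\quad Flattening the window}

A \emph{trigonometric kernel of size $Q$} has the form $\tilde k(x,x')=\sum_{q,q'\le Q}B_{qq'}e_{\omega_q}(x)\overline{e_{\omega_{q'}}(x')}$ with $B\succeq0$.

\begin{lemma}\label{flat}
For every window and every such $\tilde k$, there are HMKs $k^{(n)}$ with one center, size $Q$ and positive definite amplitude matrix that converge to $\tilde k$ locally uniformly and in $\|\cdot\|_{2,\rho}$, with $\limsup_n\sup|k^{(n)}|\le\frac87\sup|\tilde k|$.
\end{lemma}
\begin{proof}
Since $\kappa$ is PSD and nonzero, some $z$ has $\kappa(z,z)\ge\frac78\sup|\kappa|>0$. Take scaling $(1/n,\dots,1/n)$, center $-nz$ and amplitudes $(B+I/n)/\kappa(z,z)$. The factor $\kappa(z+x/n,z+x'/n)/\kappa(z,z)$ is bounded by $8/7$ and tends to $1$ locally uniformly. Dominated convergence finishes the proof.
\end{proof}

\subsection*{1.2\quad A bound in terms of eigenvalues}

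Let $c=(c_i)$ be nonnegative with sum $1$. Put $c_S=\prod_{i\in S}c_i$ and $\sigma_n(c)=\sum_{|S|=n}c_S$, and write $c\setminus i$ for the sequence with $c_i$ deleted. When $\sigma_Q(c)>0$, let $S$ be a random set of $Q$ indices with probabilities $c_S/\sigma_Q(c)$, and define
\[
\theta_i=\Pr(i\in S),\qquad X=\sum_{i\in S}c_i,\qquad\Psi_Q(c)=\sum_ic_i^2(1-\theta_i^2).
\]

\begin{lemma}\label{spectral}
Let $c$ be the eigenvalues of $C$, and suppose $\sigma_Q(c)>0$. Then some trigonometric kernel of size $Q$ satisfies $\|k-\tilde k\|_{2,\rho}^2\le\Psi_Q(c)$.
\end{lemma}
\begin{proof}
Work in an orthonormal eigenbasis of $C$. Let $w=e_{\omega_1}\wedge\dots\wedge e_{\omega_Q}$. Its coordinates $w_S$ are the $Q\times Q$ minors of the coordinate matrix of the vectors $e_{\omega_q}$. The integral Cauchy--Binet formula gives
\[
\int w_S\overline{w_{S'}}\,d\nu^{\otimes Q}=Q!\,\det(C_{ij})_{i\in S,j\in S'}=Q!\,c_S\,\mathbf 1_{S=S'}.
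\]
Draw $(\omega_1,\dots,\omega_Q)$ from the probability measure $\|w\|^2d\nu^{\otimes Q}/(Q!\,\sigma_Q(c))$, and let $\Pi$ be the orthogonal projection onto the span of the $e_{\omega_q}$. We have $\|w\|^2\|(I-\Pi)f\|^2=\|f\wedge w\|^2$, and $(f\wedge w)_T=\sum_{i\in T}\pm f_iw_{T\setminus i}$ for $|T|=Q+1$. Integration gives $\E\|(I-\Pi)f\|^2=\sum_i(1-\theta_i)|f_i|^2$, that is,
\begin{equation}\label{meanproj}
\E\,\Pi=\operatorname{diag}(\theta_i).
\end{equation}

The operator $\Pi K\Pi$ is PSD with range in the span of the $e_{\omega_q}$, so it has a trigonometric kernel of size $Q$. Also
\[
\|K-\Pi K\Pi\|_\HS^2=\|K\|_\HS^2-\tr(\Pi K\Pi K)=\|K\|_\HS^2-\|K^{1/2}\Pi K^{1/2}\|_\HS^2.
\]
Write $K=C^{1/2}AC^{1/2}$ with $0\preceq A\preceq I$. By Jensen's inequality and \eqref{meanproj},
\begin{equation}\label{jensen}
\E\|K-\Pi K\Pi\|_\HS^2\le\sum_{i,j}|A_{ij}|^2c_ic_j(1-\theta_i\theta_j).
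\end{equation}
For $i\ne j$,
\[
\theta_i-\theta_j=(c_i-c_j)\frac{\sigma_{Q-1}(c\setminus\{i,j\})}{\sigma_Q(c)},\qquad
c_i(1-\theta_i)-c_j(1-\theta_j)=(c_i-c_j)\frac{\sigma_Q(c\setminus\{i,j\})}{\sigma_Q(c)}.
\]
Thus $c_i\theta_i$ and $c_i(1-\theta_i)$ are both ordered like $c_i$, and $|c_i\theta_i-c_j\theta_j|\le|c_i-c_j|$. Squaring gives
\[
2c_ic_j(1-\theta_i\theta_j)\le c_i^2(1-\theta_i^2)+c_j^2(1-\theta_j^2).
\]
The matrix $(|A_{ij}|^2)$ is symmetric with row sums at most $1$. Hence the right side of \eqref{jensen} is at most $\Psi_Q(c)$.
\end{proof}

If $C$ has rank $n<Q$, the lemma applied with $n$ in place of $Q$ gives error zero.

\subsection*{1.3\quad The extremal spectrum}

\begin{lemma}\label{extremal}
We always have $\Psi_Q(c)\le1/(2Q)$. There is an absolute constant $Q_0$ such that $\Psi_Q(c)\le\varphi_Q$ whenever $Q\ge Q_0$.
\end{lemma}
\begin{proof}
\emph{Step 1: an identity.} Grouping terms by the set $T=S\cup\{j\}$ gives
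\[
\sum_{|S|=Q}c_S\sum_{i\in S,\,j\notin S}c_ic_j=Q\sum_{|T|=Q+1}c_T\sum_{i\in T}c_i=Q\sum_{|S|=Q}c_S\sum_{j\notin S}c_j^2.
\]
So $\E[X(1-X)]=Q\sum_ic_i^2(1-\theta_i)$. With $R=\sum_ic_i^2(1-\theta_i)^2$, it follows that
\begin{equation}\label{identity}
\Psi_Q(c)=\frac2Q\E[X(1-X)]-R=\frac1{2Q}-\frac2Q\E\big(X-\tfrac12\big)^2-R.
\end{equation}
This proves the first claim.

Suppose that the second claim fails. Then along some sequence $Q\to\infty$ there are $c=c^{(Q)}$ with $\Psi_Q(c)>\varphi_Q$. By continuity of $\Psi_Q$ in $\ell^1$, we may assume that $c$ is an infinite sequence with $c_1\ge c_2\ge\dots>0$.

\emph{Step 2: ratios.} For a positive summable sequence $a$, let $\ell_n(a)=\sigma_n(a)/\sigma_{n-1}(a)$. For $n\ge2$,
\begin{equation}\label{ratios}
\ell_{n+1}(a)\le\ell_n(a\setminus i),\qquad
n\,\ell_n(a)=\sum_i\frac{a_i\,\ell_{n-1}(a\setminus i)}{a_i+\ell_{n-1}(a\setminus i)}\le\sum_ia_i.
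\end{equation}
Indeed, $\sigma_n(a)=\sigma_n(a\setminus i)+a_i\sigma_{n-1}(a\setminus i)$ makes $\ell_{n+1}(a)$ a weighted mean of $\ell_{n+1}(a\setminus i)$ and $\ell_n(a\setminus i)$. The latter is the larger by Newton's inequality. The identity follows from $n\sigma_n(a)=\sum_ia_i\sigma_{n-1}(a\setminus i)$.

Put $\lambda_i=\ell_Q(c\setminus i)$, so that $\theta_i=c_i/(c_i+\lambda_i)$. Then
\[
\Psi_Q(c)=\sum_i\psi(c_i,\lambda_i),\qquad\psi(u,\lambda)=u^2\Big(1-\frac{u^2}{(u+\lambda)^2}\Big).
\]
The function $\psi$ is increasing and concave in $\lambda$, and $\varphi_Q=\max_\alpha\psi(\alpha,(1-\alpha)/Q)$.

\emph{Step 3: at most three eigenvalues are large.} By \eqref{philow},
\begin{equation}\label{near}
\Psi_Q(c)>\frac1{2Q}-\frac3{4Q^2}.
\end{equation}
So \eqref{identity} gives $\E X\to1/2$ and $R<3/(4Q^2)$. By \eqref{ratios},
\[
\lambda_i\ge\ell_{Q+1}(c)=\frac{1-\E X}{Q+1}=\frac{1+o(1)}{2Q}.
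\]
Since $R=\sum_i\lambda_i^2\theta_i^2$, we obtain $\sum_i\theta_i^2\le3+o(1)$. The $\theta_i$ are nonincreasing, so $\theta_i\le0.9$ for all $i\ge4$ once $Q$ is large. Therefore $\sum_{i\ge4}c_i^2\le100R=O(Q^{-2})$, and $\sum_{i\ge4}c_i\theta_i=O(1/Q)$ by Cauchy--Schwarz.

Pass to a subsequence and fix $j\in\{0,1,2,3\}$ such that $Qc_i\to\infty$ for $i\le j$ while $Qc_{j+1}$ stays bounded. Let $\alpha=c_1+\dots+c_j$ and $\beta=1-\alpha$. Since $c_i(1-\theta_i)\le\sqrt R$, we have $\E X=\sum_ic_i\theta_i=\alpha+O(1/Q)$. Hence $\alpha,\beta\to1/2$, and $j\ge1$.

\emph{Step 4: the remaining eigenvalues do not help.} Put
\[
c'=(c_i)_{i>j},\qquad n=Q-j+1,\qquad\Lambda=\frac\beta{n-1},\qquad q_i=\frac{c_i}{c_i+\Lambda},\qquad\Gamma=\sum_{i>j}c_iq_i.
\]
Repeated use of \eqref{ratios} gives
\[
\lambda_i\le\ell_{n-1}(c'\setminus i)\le\Lambda\quad(i>j),\qquad\lambda_i\le\ell_n(c')\le\frac{\beta-\Gamma}n\quad(i\le j).
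\]
We have $\psi(c_i,\Lambda)=\Lambda c_iq_i(1+q_i)$. Monotonicity and concavity now yield
\[
\Psi_Q(c)\le\sum_{i\le j}\psi\Big(c_i,\frac\beta n\Big)+\frac\Gamma n\bigg[n\Lambda(1+q_{j+1})-\sum_{i\le j}\frac{2c_i^4}{(c_i+\beta/n)^3}\bigg].
\]
In the bracket, $n\Lambda\to1/2$, the sum tends to $1$, and $\limsup q_{j+1}<1$. So the bracket is eventually negative, and $\Psi_Q(c)\le\sum_{i\le j}\psi(c_i,\beta/n)$.

If $j=1$, this bound is $\psi(\alpha,(1-\alpha)/Q)\le\varphi_Q$, a contradiction. If $j\ge2$, use $\psi(u,\lambda)=2u\lambda-(3+o(1))\lambda^2$ as $\lambda/u\to0$, together with $\alpha\beta\le1/4$. This gives
\[
\Psi_Q(c)\le\frac1{2(Q-j+1)}-\frac{3j+o(1)}{4Q^2}=\frac1{2Q}-\frac{j+2+o(1)}{4Q^2},
\]
which contradicts \eqref{near}.
\end{proof}

Lemmas~\ref{flat}, \ref{spectral} and~\ref{extremal} prove Theorem~\ref{main}(a).

\subsection*{1.4\quad Reduction to a cyclic group}

The next estimate is uniform in the window and the coefficients, even when frequencies nearly coincide.

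\begin{lemma}\label{cancel}
Let $g(t)=\sum_{q=1}^Qb_qz_q^t$, where $|z_q|=1$ and $|z_q-1|\ge\delta>0$. Let $w\ge0$ be a function on $\{0,\dots,N-1\}$ whose superlevel sets are integer intervals. Then
\[
\Big|\sum_{t=0}^{N-1}w(t)g(t)\Big|\le C_{Q,\delta}\log(3N)\max_t|w(t)g(t)|.
\]
\end{lemma}
\begin{proof}
We first prove two bounds for integer intervals $I$ and $J$:
\begin{align}
\Big|\sum_Ig\Big|&\le Q(2/\delta)^Q\max_I|g|,\label{sum}\\
\max_I|g|&\le(3N)^{Q-1}\max_J|g|\qquad\text{if }J\subset I,\ |J|=Q,\ |I|\le N.\label{growth}
\end{align}
Bound \eqref{sum} is trivial if $|I|\le Q$. Otherwise write $I=[u,v]$ and $\prod_q(z-z_q)=\sum_{l=0}^Qa_lz^l$. Then $\sum|a_l|\le2^Q$, $|\sum a_l|\ge\delta^Q$, and $\sum_la_lg(t+l)=0$. Sum this recurrence over $u\le t\le v-Q$. Each inner sum is $\sum_Ig$ with $Q$ terms omitted, which gives \eqref{sum}.

Bound \eqref{growth} is clear for $Q=1$. For $Q>1$, the function $g_1(t)=g(t+1)-z_Qg(t)$ has $Q-1$ terms. Apply the induction hypothesis to $I$ and $J$ with their last points removed. On the shortened $I$ it gives $|g_1|\le2(3N)^{Q-2}\max_J|g|$. Since $\big||g(t+1)|-|g(t)|\big|\le|g_1(t)|$ and $1+2N(3N)^{Q-2}\le(3N)^{Q-1}$, the bound follows.

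Now assume $N>Q$ and $\max|wg|=1$; the other cases are trivial or follow by scaling. Let $w_*$ be the $Q$th largest value of $w$, counted with multiplicity. Fewer than $Q$ points have $w>w_*$, so $|\sum(w-w_*)_+\,g|\le Q$. If $w_*=0$ we are done. Otherwise $\{w\ge w_*\}$ contains $Q$ consecutive points, and \eqref{growth} gives $|g|\le(3N)^{Q-1}/w_*$ on $\{0,\dots,N-1\}$. On the interval $\{w\ge y\}$ we also have $|g|\le1/y$. By \eqref{sum},
\[
\Big|\sum\min(w,w_*)\,g\Big|=\Big|\int_0^{w_*}\sum_{\{w\ge y\}}g\,dy\Big|
\le Q(2/\delta)^Q\int_0^{w_*}\min\Big(\frac1y,\frac{(3N)^{Q-1}}{w_*}\Big)dy.
\]
The last integral equals $1+(Q-1)\log(3N)$.
\end{proof}

Let $F=(m^{-1/2}e^{2i\pi ta/m})_{0\le t,a<m}$ be the unitary Fourier matrix. For an $m\times m$ matrix $0\preceq T\preceq I$, define
\[
k_T(x,x')=\frac1m\sum_{a,b=0}^{m-1}(F^*TF)_{ab}\,e_{a\mathbf e/m}(x)\overline{e_{b\mathbf e/m}(x')}.
\]
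The kernel $k_I$ is stationary with unit variance and $0\preceq k_T\preceq k_I$, so $k_T\in\cH_1$. For integers $t,t'$ we have $k_T(t\mathbf e,t'\mathbf e)=T_{tt'}$, with indices read modulo $m$.

Given an architecture, let $\cU$ be the set of matrices $\sum_pFA_pF^*$, where each $A_p\succeq0$ is supported on $J_p\times J_p$ for some $J_p\subset\Z_m$ with $|J_p|\le Q_p$. For a strictly positive probability vector $\bar\rho$ on $\Z_m$, let $\rho_L$ give mass $\bar\rho(t\bmod m)/L$ to each point $t\mathbf e$, $0\le t<mL$.

\begin{lemma}\label{transfer}
Fix a unimodal window, an architecture, $m$, $T$, $\bar\rho$ and $2\le r<\infty$. With $k_h$ ranging over the HMKs of that architecture,
\[
\liminf_{L\to\infty}\ \inf_{k_h}\|k_T-k_h\|_{r,\rho_L}\ge\inf_{U\in\cU}\|T-U\|_{r,\bar\rho}.
\]
\end{lemma}
\begin{proof}
Implied constants depend only on $m$, $\bar\rho$ and the architecture. The right side is at most $1$, so it suffices to consider $k_h$ with error at most $2$. Then $\|k_h\|_{2,\rho_L}\le3$.

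Let $N=mL$, and let $K_p$ be the $N\times N$ Gram matrix of $k_p$ on the support of $\rho_L$. Since $\tr(K_pK_{p'})\ge0$,
\[
\|K_p\|_\HS\le\Big\|\sum_{p'}K_{p'}\Big\|_\HS=O(L).
\]
Average over residue classes by setting $U_p(u,v)=L^{-2}\sum_{t\equiv u,\,t'\equiv v}K_p(t,t')$. Each $U_p$ is PSD, and Jensen's inequality gives
\begin{equation}\label{avg}
\Big\|T-\sum_pU_p\Big\|_{r,\bar\rho}\le\|k_T-k_h\|_{r,\rho_L}.
\end{equation}

Let $J_p$ consist of those $a\in\Z_m$ for which $\operatorname{dist}(\omega_{pq}^\top\mathbf e-a/m,\Z)<1/(2m)$ for some $q$. Then $|J_p|\le Q_p$. For $a\notin J_p$ and fixed $t'$, formula \eqref{hmk} shows that $t\mapsto e^{-2i\pi at/m}K_p(t,t')$ has the form $wg$ of Lemma~\ref{cancel}, with $\delta=2/m$. Therefore, for every $b$,
\[
|(F^*U_pF)_{ab}|\le\frac{O(\log3N)}{L^2}\sum_{t'}\max_t|K_p(t,t')|
\le\frac{O(\log3N)}{L^2}\sqrt N\,\|K_p\|_\HS=O\Big(\frac{\log3L}{\sqrt L}\Big).
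\]
By Hermitian symmetry the same bound holds when $b\notin J_p$. Let $A_p$ be $F^*U_pF$ with the entries outside $J_p\times J_p$ set to zero. Then $\sum_pFA_pF^*$ lies in $\cU$ and differs from $\sum_pU_p$ by $o(1)$, uniformly in $k_h$. Now apply \eqref{avg}.
\end{proof}

There are finitely many architectures of size at most $Q$. So the lemma also holds when both infima run over all of them. In that case every $U\in\cU$ is PSD, and its range lies in the span of at most $Q$ columns of $F$.

\subsection*{1.5\quad The lower bound}

Fix $0<\alpha<1$ and put $\beta=1-\alpha$. Take $T=I$ and $\bar\rho(u)=\alpha\mathbf 1_{u=0}+\beta/m$. For any matrix $M$ we have $\|M\|_{2,\bar\rho}^2=\alpha^2|M_{00}|^2+[M]^2$, where $[\,\cdot\,]$ is the seminorm given by
\[
[M]^2=\frac{\alpha\beta}m\sum_u\big(|M_{u0}|^2+|M_{0u}|^2\big)+\frac{\beta^2}{m^2}\sum_{u,v}|M_{uv}|^2.
\]
Note that $[I]^2\le1/m$.

Let $U\in\cU$ and $y=U_{00}$. Row $0$ and column $0$ of $U$ are combinations of at most $Q$ characters of $\Z_m$. The matrix $U$ is a combination of at most $Q^2$ characters of $\Z_m^2$. By Cauchy--Schwarz and Parseval,
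\[
[U]^2\ge by^2,\qquad b=\frac{2\alpha\beta}Q+\frac{\beta^2}{Q^2}.
\]
Hence
\[
\|I-U\|_{2,\bar\rho}+m^{-1/2}\ge\big(\alpha^2(1-y)^2+by^2\big)^{1/2}\ge\Big(\frac{\alpha^2b}{\alpha^2+b}\Big)^{1/2}=\psi(\alpha,\beta/Q)^{1/2}.
\]
Apply Lemma~\ref{transfer}, let $m\to\infty$, and take the supremum over $\alpha$. This gives $\cE_2(Q)^2\ge\varphi_Q$. The targets $k_I$ are stationary with unit variance and the measures $\rho_L$ are finitely supported, which proves Theorem~\ref{main}(b).\qed

\section*{2\quad Proof of theorem 2}

\begin{lemma}\label{barrier}
Let $v$ be a random vector in a separable Hilbert space, with $C=\E\,vv^*$ and $\tr C=1$. For every $Q$ there are values $v_1,\dots,v_Q$ of $v$ such that $\frac Q3C\preceq I+\sum_{q\le Q}v_qv_q^*$.
\end{lemma}
\begin{proof}
We choose the vectors in turn so that $M_n=I+\sum_{q\le n}v_qv_q^*-\frac n3C$ is positive and invertible with $\tr(CM_n^{-1})\le1$. This holds for $n=0$.

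Given $M=M_n$, the trace bound implies $C\preceq M$. Hence $M'=M-C/3\succeq\frac23M$. Put $Y=C^{1/2}M^{-1}C^{1/2}$ and $Z=C^{1/2}M'^{-1}C^{1/2}$. Then $Y\preceq Z\preceq\frac32Y$, and the resolvent identity gives
\[
\tr Z-\tr Y=\tfrac13\tr(YZ)\le\tfrac13\tr Z^2.
\]
By the Sherman--Morrison formula,
\[
\tr\big(C(M'+vv^*)^{-1}\big)=\tr Z-\frac{v^*M'^{-1}CM'^{-1}v}{1+v^*M'^{-1}v}.
\]
The numerator has mean $\tr Z^2$, and the denominator has mean $1+\tr Z\le5/2$. So some value of $v$ makes the fraction at least $\frac25\tr Z^2$. Take this value as $v_{n+1}$.
\end{proof}

\paragraph{Upper bound.} Let $\rho'$ be the average of $\rho$ and a standard Gaussian measure. In this proof $K$ and $C$ act on $L^2(\rho')$.

Choose $h\ge1/2$ with $\int h\,d\nu=1$ and $h(\omega)\to\infty$ as $|\omega|\to\infty$. For instance, normalize $\frac12+\sum_{n\ge1}\mathbf 1_{|\omega|>t_n}$, where $t_n\uparrow\infty$ and $\nu(|\omega|>t_n)\le2^{-n-1}$. Apply Lemma~\ref{barrier} to $v=e_\omega/\sqrt{h(\omega)}$ with $\omega\sim h\nu$. Let $\Phi$ have columns $v_1,\dots,v_Q$, and put $G=(I+\Phi\Phi^*)^{-1}$. Then $K\preceq\frac3QG^{-1}$, so
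\[
\|GK\|_\HS^2\le\tr(KGK)\le\frac3Q\tr K\le\frac3Q.
\]
Set $\tilde K=(I-G)K(I-G)$. Since $K-\tilde K=GK+(I-G)KG$, we have $\|K-\tilde K\|_\HS\le2\sqrt{3/Q}$. Moreover $\tilde K=\Phi B\Phi^*$, where
\[
B=\Phi^*GKG\Phi\preceq\frac3Q\Phi^*G\Phi\preceq\frac3QI.
\]
Thus $\tilde K$ has a trigonometric kernel $\tilde k_Q$ of size $Q$, and on all of $\R^D$
\[
0\preceq\tilde k_Q\preceq k_{\nu_Q},\qquad\nu_Q=\frac3Q\sum_q\frac{\delta_{\omega_q}}{h(\omega_q)}.
\]
In particular $|\tilde k_Q|\le6$. By \eqref{equi},
\[
|\tilde k_Q(x,y)-\tilde k_Q(x',y)|^2\le18\sup_\omega\frac{|e_\omega(x)-e_\omega(x')|^2}{h(\omega)},
\]
which tends to zero with $|x-x'|$. The Hermitian kernels $\tilde k_Q$ are therefore equicontinuous. They converge to $k$ in $L^2(\rho'\otimes\rho')$, and $\rho'$ has full support. By the Arzel\`a--Ascoli theorem they converge to $k$ locally uniformly.

Since $\rho\le2\rho'$, we have $\|k-\tilde k_Q\|_{2,\rho}\le4\sqrt{3/Q}<7/\sqrt Q$. By Lemma~\ref{flat} there is an HMK $k_Q$ with $|k_Q|\le7$ and $\|k-k_Q\|_{2,\rho}\le8/\sqrt Q$, such that $|k_Q-\tilde k_Q|\le1/Q$ for $|x|,|x'|\le Q$. Then $k_Q\to k$ locally uniformly, and
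\[
\|k-k_Q\|_{r,\rho}\le8^{1-2/r}\big(8/\sqrt Q\big)^{2/r}=8Q^{-1/r}.
\]

\paragraph{Lower bound.} Let $m=AQ$ for a large absolute integer $A$. Take independent uniform signs $\epsilon_t$, $t\in\Z_m$, and put $Z(g)=\sum_t\epsilon_t|g_t|$ for $g\in\mathbb C^m$. Call $g$ \emph{sparse} if it lies in the span of $Q$ columns of $F$.

The sparse unit vectors have a $1/20$-net of size at most $(eA)^Q41^{2Q}$. For a fixed unit vector, Hoeffding's inequality gives $\Pr(Z(g)>\sqrt m/20)\le e^{-m/800}$. For large $A$, the union bound over the net is less than $1/2$. The function $Z$ is positively homogeneous and $\sqrt m$-Lipschitz. So we can fix signs, at least half of them positive, with
\begin{equation}\label{sparse}
Z(g)\le\tfrac1{10}\sqrt m\,\|g\|\qquad\text{for every sparse }g.
\end{equation}

Let $T=\operatorname{diag}((1+\epsilon_t)/2)$, let $\bar\rho$ be uniform, and let $r<\infty$. Suppose that some $U\in\cU$ has $\|T-U\|_{r,\bar\rho}\le m^{-1/r}/16$. Keeping only the diagonal and applying Jensen's inequality, we get $\sum_t|T_{tt}-U_{tt}|\le m/16$. Hence $\tr U\le17m/16$ and $\sum_t|T_{tt}-\sqrt{U_{tt}}|\le m/4$.

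A circular complex Gaussian vector $g$ with covariance $U$ is almost surely sparse, and
\[
\E Z(g)=\frac{\sqrt\pi}2\sum_t\epsilon_t\sqrt{U_{tt}}\ge\frac{\sqrt\pi}2\Big(\frac m2-\frac m4\Big)>0.22\,m.
\]
But \eqref{sparse} gives $\E Z(g)\le\frac1{10}\sqrt{m\tr U}<0.11\,m$, a contradiction. By Lemma~\ref{transfer},
\[
\cE_r(Q)\ge\frac{(AQ)^{-1/r}}{16}\ge\frac{Q^{-1/r}}{16\sqrt A}.
\]
The case $r=\infty$ follows from $\cE_\infty\ge\cE_r$ by letting $r\to\infty$.\qed

\section*{3\quad Proof of theorem 3}

For the upper bound, apply Theorem~\ref{main}(a) to the largest component and let the other amplitude matrices tend to zero.

For the lower bound, let $q=\max_pQ_p$ and $m=Aq$, with $A$ a large absolute integer. Let $Y$ be a symmetric $m\times m$ matrix with zero diagonal and independent uniform signs above the diagonal. For a real unit vector $v$, Hoeffding's inequality gives $\Pr(|v^\top Yv|>t)\le2e^{-t^2/4}$. By a $1/4$-net argument, a fixed principal submatrix of order $n$ has operator norm above $2t$ with probability at most $2\cdot9^ne^{-t^2/4}$.

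Use this with $t=4\sqrt m$ for $Y$ itself, and with $t=\sqrt m/32$ for all principal submatrices of order $q$. The total failure probability is at most $2(9e^{-4})^m+2(9eA)^qe^{-Aq/4096}$, which is less than $1$ for large $A$. So we can fix $H=Y/(8\sqrt m)$ with norm at most $1$ whose principal submatrices of order at most $q$ have norm at most $1/128$. Also $\tr H=0$ and $\|H\|_\HS^2=(m-1)/64$.

Take $T=\frac12F(I+H)F^*$, uniform $\bar\rho$, and $W=H-I/128$. For $U=\sum_pFA_pF^*\in\cU$ we have $\tr(WA_p)\le0$ for every $p$. Therefore
\[
\tr\big(WF^*(T-U)F\big)\ge\frac{m-1}{128}-\frac m{256}=\frac{m-2}{256}.
\]
Since $\|W\|_\HS\le2\sqrt m$, we conclude that $\|T-U\|_{2,\bar\rho}^2=m^{-2}\|T-U\|_\HS^2\ge c/q$. Lemma~\ref{transfer} completes the proof.\qed

\section*{4\quad Proof of theorem 4}

Implied constants in this section depend only on $s$ and $D$.

\paragraph{Upper bound.} We may assume that $C$ has rank at least $Q$. List its nonzero eigenvalues in decreasing order, and let $j=\lfloor Q/2\rfloor$. A set of $Q+1$ indices contains at least $Q+1-j$ indices above $j$. Hence $(Q+1-j)\sigma_{Q+1}(c)\le\sigma_Q(c)\sum_{i>j}c_i$. By \eqref{identity},
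\begin{equation}\label{tail}
\Psi_Q(c)\le\frac2Q\E(1-X)=\frac2Q\cdot\frac{(Q+1)\sigma_{Q+1}(c)}{\sigma_Q(c)}\le\frac4Q\sum_{i>j}c_i.
\end{equation}

Divide $[0,1]^D$ into $n^D$ equal cubes. Let $W\subset L^2(\rho)$ consist of the functions that are polynomials of degree less than $\lceil s\rceil$ on each cube. Taylor's theorem gives
\[
\operatorname{dist}(e_\omega,W)\le\min\big\{1,O\big((|\omega|/n)^{\lceil s\rceil}\big)\big\}=O\big((|\omega|/n)^s\big).
\]
For large $Q$, choose $n\asymp Q^{1/D}$ with $\dim W\le j$. By Ky Fan's principle,
\[
\sum_{i>j}c_i\le\int\operatorname{dist}(e_\omega,W)^2\,d\nu=O(Q^{-2s/D}).
\]
For bounded $Q$ the same order holds because $\sum c_i=1$. Now combine \eqref{tail} with Lemmas~\ref{flat} and~\ref{spectral}.

\paragraph{Lower bound.} We use the following theorem of \citet{warren1968}. If $m\ge\ell$, then $m$ real polynomials of degree at most $d$ in $\ell$ variables realize at most $(4edm/\ell)^\ell$ sign patterns in $\{\pm1\}^m$.

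Let $n\ge4$, $\mathcal G=\{0,\dots,n-1\}^D$ and $m=n^D$, and let $\rho$ be uniform on $\mathcal G/n$. For $\epsilon\in\{\pm1\}^{\mathcal G}$, let $f=\sum_{a\in\mathcal G}\hat f_ae_a$ satisfy $f(t/n)=\epsilon_t$. By Parseval, $\sum|\hat f_a|^2=1$. Put
\[
\eta^{-2}=4m(Dn^2)^s,\qquad g=\tfrac12+\eta f,\qquad k^\epsilon(x,x')=g(x)\overline{g(x')}.
\]
By Cauchy--Schwarz, $k^\epsilon\preceq k_\nu$ with $\nu=\frac12\delta_0+2\eta^2\sum_{a\in\mathcal G}\delta_a$, and $\int\langle\omega\rangle^{2s}d\nu\le1$. On the grid, $g\ge1/4$.

Suppose that for every $\epsilon$ some HMK of size at most $Q$ has $\|k^\epsilon-k_h\|_{2,\rho}^2\le\eta^2/160$. Then for some grid point $x'$, the function $u(t)=k_h(t/n,x')/g(x')$ satisfies
\[
\frac1m\sum_t\big|u(t)-\tfrac12-\eta\epsilon_t\big|^2\le\frac{\eta^2}{10}.
\]
Hence, for a suitable $y$ near $1/2$, the numbers $\operatorname{Re}u(t)-y$ are all nonzero, and their signs differ from $\epsilon$ in at most $m/10$ places.

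For the Gaussian window, $u$ is a combination of $Q$ exponentials of quadratic polynomials. So
\[
u(t)=\sum_{q=1}^Qb_q\prod_{1\le|\mathbf i|\le2}z_{q\mathbf i}^{\,t^{\mathbf i}}
\]
for complex numbers $b_q,z_{q\mathbf i}$, where $\mathbf i$ runs over multi-indices. For each $t\in\mathcal G$, the number $\operatorname{Re}u(t)-y$ is thus a fixed real polynomial of degree $O(n^2)$ in $\ell=O(Q)$ variables: $y$ and the real and imaginary parts of the parameters.

A Hamming ball of radius $m/10$ has at most $2^{m/2}$ points. If $m\ge\ell$, Warren's theorem therefore gives $2^{m/2}\le(O(n^2m))^\ell$, and so $m=O(Q\log m)$. This is false if $n\ge4$ is the least integer with $n^D\ge AQ\log2Q$ and $A$ is large enough in terms of $D$. For that $n$,
\[
\cE^{(s)}(Q)^2\ge\eta^2/160\ge c_{s,D}\,(Q\log2Q)^{-1-2s/D}.
\]
This completes the proof.\qed

\end{document}
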